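# Minimax estimation of autocovariance matrices for high dimensional linear processes with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constants, the minimax error in operator norm for a bandable $p\times p$ autocovariance matrix of a linear process whose innovations have coordinatewise moments of order $\beta>2$. The result holds in every dimension and for every error probability $\delta\le 1/30$. The rate contains a term caused jointly by heavy tails and serial dependence, which no estimator can remove. For absolutely summable coefficients and sample size $n$, uniformly consistent estimation is possible if and only if $p=o(n^{\beta-1})$, whereas the banded sample covariance matrix needs $p=o(n^{\beta/2-1})$. We also find the rate for polynomially and geometrically decaying coefficients.

**Keywords** High dimensional data · Linear process · Autocovariance matrix · Heavy tails · Minimax rate

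## 1 Introduction

When the coordinates of a random vector have a natural order, its covariance matrix can often be estimated in high dimensions by discarding entries far from the diagonal. Bickel and Levina (2008) analysed this method for independent data, and Cai et al. (2010) found the optimal rate in the sub-Gaussian case. Bhattacharjee and Bose (2014) and Furmańczyk (2021) extended banding to autocovariance matrices of linear processes.

We observe $X_1,\dots,X_n$ from the process

$$X_t=\sum_{j=0}^\infty\Psi_j\varepsilon_{t-j},\tag{1}$$

with $p\times p$ coefficient matrices $\Psi_j$ and i.i.d. centred innovations $\varepsilon_t\in\mathbb R^p$ of covariance $\Sigma$. Each coordinate of $\varepsilon_t$ has a bounded moment of order $\beta>2$, and the coordinates need not be independent. For a fixed lag $k\ge0$, the target is

$$\Gamma_k=EX_{t+k}X_t'=\sum_{j\ge k}\Psi_j\Sigma\Psi_{j-k}'.$$

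Suppose that the coefficients are absolutely summable and that $\Psi_j$ and $\Sigma$ decay away from the diagonal with exponent $\alpha$. Theorem 1 of Furmańczyk (2021) then states, for the banded sample autocovariance matrix, the rate

$$c_n^{\alpha/(\alpha+1)},\qquad c_n=p^{2/\beta}\sqrt{n^{-1}\log p},\tag{2}$$

apart from a factor that measures the size of $\Sigma$. That paper leaves the optimal rate as an open problem.

Our main contribution is to solve this problem under the moment condition. Put $s=\beta/(\beta-2)$. For $p\ge n$, the minimax rate is

$$\min\left\{1,\ \Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{s+\alpha\max(2,s)}}+\Big(\frac{p}{n^{\beta-1}}\Big)^{\frac{\alpha}{s(\beta-1)(\alpha+1)-1}}\right\}.$$

Theorem 1 below covers all $p$, and gives the dependence on the error probability and on the decay of the coefficients in time.

The second term is absent for independent data. It arises because a linear filter can break one very large innovation, which occurred before sampling began, into many moderate spikes scattered over the sample. These spikes can imitate an i.i.d. sample with a different covariance matrix. The upper bound shows that this is the worst that dependence can do.

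Earlier work on dependent data follows three main lines. Chen et al. (2013), Shu and Nan (2019) and Zhang and Wu (2021) study estimators built from sample moments, including the case of finitely many moments. Huang et al. (2026) attain the rate of Cai et al. (2010) adaptively under sub-Gaussian-type concentration. Zhang (2021), Wang and Tsay (2023) and Xu et al. (2026) give entrywise bounds for robust estimators when dependence decays geometrically. We know of no earlier matching bounds in operator norm for the class considered here.

Section 2 gives the conditions, the estimator and the results, followed by remarks and a comparison with the literature. The proofs are in the Appendix.

## 2 The minimax rate of autocovariance estimation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. For $M=(m_{ij})$ and $t>0$, let

$$\|M\|_{(1,1)}=\max_j\sum_i|m_{ij}|,\qquad T(M,t)=\max_j\sum_{i:|i-j|>t}|m_{ij}|.$$

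Recall that $\|M\|_2^2\le\|M\|_{(1,1)}\|M'\|_{(1,1)}$. Put $r_j=\max(\|\Psi_j\|_{(1,1)},\|\Psi_j'\|_{(1,1)})$.

Fix $\alpha>0$, $\beta>2$ and $a\in[0,\infty]$. Set $\theta(u)=(1+u)^{-a}$ if $a<\infty$. If $a=\infty$, set $\theta(u)=\rho^u$ for a fixed $\rho\in(0,1)$. The class $\mathcal P_a$ consists of the processes (1) that satisfy:

**(C1)** $\max(T(\Psi_j,t),T(\Psi_j',t))\le d_jt^{-\alpha}$ for all $j\ge0$ and $t>0$, where $\sum_jd_j^2\le1$;

**(C2)** $T(\Sigma,t)\le t^{-\alpha}$ for all $t>0$;

**(C3)** $\sum_{j\ge u}r_j\le\theta(u)$ for $u=0,1,\dots$;

**(C4)** $E|\varepsilon_{t,i}|^\beta\le1$ for $i=1,\dots,p$.

For $a=0$ these are conditions (A1), (A2), (A4) and (NGa$_\beta$) of Furmańczyk (2021), with all bounds normalized to one. Other bounds reduce to these by rescaling the coefficients and the innovations. Throughout, $n>2k$, and $c,C$ are positive constants that depend only on $\alpha,\beta,a,\rho,k$.

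### 2.1 The main results

Let $0<\delta\le1/30$. For an integer $1\le l\le p$, define

$$N_l=\frac{p}{l\delta},\qquad L_l=\log N_l,\qquad \mu_l=(N_ln^{-a\beta})^{1/(\beta-1)},\qquad m_l=L_l+\mu_l,$$

with $\mu_l=0$ if $a=\infty$. With $s=\beta/(\beta-2)$ as before, put

$$\Delta_l=\Big(\frac{l^sL_l}{n}\Big)^{1/2}+l\Big(\frac{m_l}{n}\Big)^{1/s},\qquad R=R(n,p,\delta)=\max_{1\le l\le p}\min(\Delta_l,l^{-\alpha}).\tag{3}$$

To define the estimator, let $l$ be the largest integer in $[1,p]$ with $\Delta_l\le l^{-\alpha}$, and set

$$G=32\lceil L_l\rceil,\qquad h=\lfloor(n-k)/G\rfloor,\qquad\tau=\sqrt l\,(n/m_l)^{1/\beta}.$$

If there is no such $l$, or if $h=0$, put $\tilde\Gamma_k=0$. Otherwise divide $\{1,\dots,p\}$ into consecutive blocks $J_1,J_2,\dots$ of length $l$, the last possibly shorter. For each $b\le\lceil p/l\rceil$, let $B=J_b\cup J_{b+1}$, where a block beyond the last is empty, and proceed as follows.

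1. Form $Y_t=\frac14(X_{t+k,B}',X_{t,B}')'$, where $X_{t,B}$ contains the coordinates of $X_t$ in $B$.
2. Let $\phi(y)=y\min(1,\tau/|y|)$. On each time segment $I_g=\{(g-1)h+1,\dots,gh\}$, $1\le g\le G$, compute
$$\hat S_g=\frac1h\sum_{t\in I_g}\phi(Y_t)\phi(Y_t)'.$$
3. For each $g$, find the smallest operator norm ball centred at $\hat S_g$ that contains more than half of $\hat S_1,\dots,\hat S_G$. Let $\hat S$ be a centre with the least radius.
4. Estimate the $B\times B$ submatrix of $\Gamma_k$ by the upper right quarter of $16\hat S$. Use it to fill the blocks $(b,b)$, $(b,b+1)$ and $(b+1,b)$ of $\tilde\Gamma_k$.

All other blocks of $\tilde\Gamma_k$ are zero.

The ingredients of this construction are known. Reduction to diagonal submatrices comes from Cai et al. (2010), and Ke et al. (2019) combined it with norm truncation. Step 3 is the median selection of Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). What is specific to our problem is the quantity $\mu_l$ in the truncation level and the analysis under dependence.

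**Theorem 1** *Let $a\in[0,\infty]$, $n>2k$, $p\ge1$ and $0<\delta\le1/30$.*

*(i) For every $x\ge1$,*
$$\sup_{\mathcal P_a}P\big(\|\tilde\Gamma_k-\Gamma_k\|_2>CxR\big)\le\delta x^{-2}.$$

*(ii) Every estimator $\check\Gamma$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathcal P_a}P\big(\|\check\Gamma-\Gamma_k\|_2\ge cR\big)\ge\delta.$$

In the rest of Section 2 we take $\delta=1/30$.

**Corollary 1** *The minimax risk $\inf_{\check\Gamma}\sup_{\mathcal P_a}E\|\check\Gamma-\Gamma_k\|_2$ is of order $R$. If $p\ge n\ge3$, then*

$$R\asymp\min\left\{1,\ \Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{s+\alpha\max(2,s)}}+\Big(\frac{p}{n^{(1+a)\beta-1}}\Big)^{\frac{\alpha}{s(\beta-1)(\alpha+1)-1}}\right\},\tag{4}$$

*where the last term is omitted for $a=\infty$. For any sequence $p=p(n)$, the minimax risk tends to zero if and only if*

$$p=o\big(n^{(1+a)\beta-1}\big)\quad(a<\infty),\qquad\log p=o(n)\quad(a=\infty).$$

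**Corollary 2** *If the process lies in $\mathcal P_a$, $R\to0$ and $\|\Gamma_k^{-1}\|_2=\mathcal O(1)$, then $\tilde\Gamma_k$ is invertible with probability tending to one, and $\|\tilde\Gamma_k^{-1}-\Gamma_k^{-1}\|_2=\mathcal O_P(R)$.*

### 2.2 Remarks on AR(r) processes

Consider a vector $AR(r)$ process whose parameter matrices lie in the class $\mathcal A$ of Furmańczyk (2021). Proposition 2 of that paper gives $r_j\le C\rho^j$ and $d_j\le Cj\rho^j$ for some $\rho<1$. Under (C2) and (C4), the rescaled process therefore belongs to $\mathcal P_\infty$. Its autocovariance matrices can be estimated consistently whenever $\log p=o(n)$, for any $\beta>2$. When $k=0$, our lower bound for $\mathcal P_\infty$ uses only i.i.d. observations, so the rate is also optimal within this autoregressive class.

### 2.3 Remarks on the banded sample autocovariance matrix

**Remark A** Let $p\ge2$ and $X_t=\varepsilon_t$. Let the coordinates be i.i.d. and symmetric, of modulus $(np)^{1/\beta}$ with probability $1/(np)$ and zero otherwise. This process lies in every $\mathcal P_a$. With probability at least $1-e^{-1}$, some observed coordinate is nonzero. A diagonal entry of the sample covariance matrix then has error at least $(np)^{2/\beta}/(2n)$.

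Banding and tapering leave the diagonal unchanged. Whatever the bandwidth, they can thus be uniformly consistent only if $p=o(n^{\beta/2-1})$.

The example also shows that (2) requires $\beta\ge4$. For $\beta<4$ and $p\asymp n^{\beta/2-1}$ we have $c_n\to0$, but the error does not tend to zero.

**Remark B** The light-tailed part of the theorem of Furmańczyk (2021) is stated under $\sum r_j^2<\infty$, and this does not suffice for the rate given there. For Gaussian innovations and $\Psi_j=(j+1)^{-b}I$ with $1/2<b<3/4$, a sample variance fluctuates at order $n^{1-2b}$ (Rosenblatt 1961). The exponent is arbitrarily close to zero. We therefore assume absolute summability in all comparisons.

### 2.4 Comparison with previous studies

Let $\beta\ge4$, $p\ge3$ and $c_n\le1$. Since $s\le2$ and $s(\beta-1)>\beta$, we have $\Delta_l\le Clp^{-1/\beta}c_n$. Hence

$$R\le Cp^{-\alpha/(\beta(\alpha+1))}c_n^{\alpha/(\alpha+1)},$$

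which improves (2) by a power of $p$ under the same assumptions. For example, take $\alpha=1$, $\beta=4$ and $a=0$. Then (2) equals $(p\log p/n)^{1/4}$ and does not tend to zero for $p\ge n$. For $n\le p\le n^3$, the minimax rate is $(\log p/n)^{1/4}+(p/n^3)^{1/11}$.

Xu et al. (2026) assume four moments and geometric decay of dependence. Their entrywise error is of order $\log n\sqrt{\log p/n}$, and they note that the factor $\log n$ can be removed for linear processes. Banding then yields $(\log p/n)^{\alpha/(2\alpha+2)}$. By (4), this is optimal at $\beta=4$, and our exponent is strictly larger for every $\beta>4$. Wang and Tsay (2023) treat $2<\beta\le4$ under geometric mixing, again entrywise. Theorem 1(ii) shows that the logarithmic dependence on $p$ in such results cannot be extended to any class $\mathcal P_a$ with $a<\infty$.

If the innovations have bounded moments of all orders and $p\ge n$ grows polynomially, we may take $\beta$ large. Then (4) becomes $(\log p/n)^{\alpha/(2\alpha+s)}$ with $s$ arbitrarily close to one. This improves the light-tailed rate $(\log p/n)^{\alpha/(2\alpha+2)}$ of Bhattacharjee and Bose (2014) and Furmańczyk (2021).

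Under stronger distributional assumptions, faster rates are known for $\Gamma_0$. Huang et al. (2026) obtain $n^{-\alpha/(2\alpha+1)}+\sqrt{\log p/n}$ under concentration of quadratic forms. Ke et al. (2019) obtain it up to logarithms for i.i.d. data with bounded kurtosis in every direction. Our lower bound shows that it is unattainable under (C4) alone.

### 2.5 Conclusions

Theorem 1 gives the optimal operator norm rate over $\mathcal P_a$ for every $\beta>2$, and Corollary 1 gives the exact range of dimensions in which consistent estimation is possible. The estimator uses $\alpha,\beta,a,\delta$ and the bounds in (C1)–(C4); we do not address adaptation to these quantities. Some of our least favourable processes have a singular $\Sigma$, which the conditions allow, and we make no optimality claim for Corollary 2.

## Appendix

We use three classical inequalities. Here $\|\cdot\|_{S_q}$ is the Schatten norm and $\|V\|_{\psi_1}=\inf\{\eta>0:Ee^{|V|/\eta}\le2\}$.

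**(K)** (Lust-Piquard 1986) For symmetric matrices $A_t$, independent random signs $\epsilon_t$ and $q\ge2$,
$$E\Big\|\sum\epsilon_tA_t\Big\|_{S_q}\le C_q\Big\|\sum A_t^2\Big\|_{S_{q/2}}^{1/2}.$$

**(T)** (Ledoux and Talagrand 1991, Theorem 6.21) Let $V$ be the norm of a finite sum of independent centred random vectors in a finite dimensional normed space, each of norm at most $M$. Then $\|V\|_{\psi_1}\le C(EV+M)$, with an absolute constant $C$.

**(FN)** (Nagaev 1979, Corollary 1.8) For finitely many independent centred random variables $\xi_u$ and $y>0$,
$$P\Big(\sum\xi_u\ge y\Big)\le C_\beta y^{-\beta}\sum E(\xi_u)_+^\beta+\exp\Big(-c_\beta y^2\Big/\sum E\xi_u^2\Big).$$

The first lemma is essentially Lemma 3 of Furmańczyk (2021).

**Lemma 1** *In $\mathcal P_a$ we have $\|\Sigma\|_{(1,1)}\le2$, $\|\Gamma_k\|_2\le2$ and $\max(T(\Gamma_k,t),T(\Gamma_k',t))\le Ct^{-\alpha}$.*

*Proof* The diagonal entries of $\Sigma$ are at most one. Letting $t\uparrow1$ in (C2) gives the first bound, and the second follows from $\sum r_j\le1$. In a product of three matrices, an index displacement exceeding $3t$ requires a displacement exceeding $t$ in some factor. Thus
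$$T(\Psi_j\Sigma\Psi_{j-k}',3t)\le(2d_jr_{j-k}+r_jr_{j-k}+2r_jd_{j-k})t^{-\alpha}.$$
Sum over $j\ge k$, using $d_j\le1$. The transpose is treated in the same way. □

The next proof follows the argument of Rudelson (1999), with a fixed Schatten exponent.

**Lemma 2** *Let $(Z_t)$ be a family of at most $h$ i.i.d. vectors, not necessarily centred, with $|Z_t|\le\tau$, $\|EZ_tZ_t'\|_2\le1$ and $E|Z_t|^\beta\le l^{\beta/2}$. Then $V=\|h^{-1}\sum_t(Z_tZ_t'-EZ_tZ_t')\|_2$ satisfies*
$$\|V\|_{\psi_1}\le C\{(l^s/h)^{1/2}+lh^{-1/s}+\tau^2/h\}.$$

*Proof* By (T), it suffices to bound $EV$ by the first two terms. Symmetrization gives $hEV\le2E\|\sum\epsilon_tZ_tZ_t'\|_2$. If $\beta\le4$, passing to the Frobenius norm yields
$$hEV\le2E\Big(\sum|Z_t|^4\Big)^{1/2}\le2E\Big(\sum|Z_t|^\beta\Big)^{2/\beta}\le2lh^{2/\beta},$$
so $EV\le2lh^{-1/s}$.

Let $\beta>4$ and $\vartheta=2/(\beta-2)\in(0,1)$, so that $1+\vartheta=\beta\vartheta/2=s$. Put $M=\sum|Z_t|^2Z_tZ_t'$. For a positive semidefinite $W$ of trace one, Jensen's inequality gives $z'W^{1-\vartheta}z\le|z|^{2\vartheta}(z'Wz)^{1-\vartheta}$. Duality and Hölder's inequality therefore give
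$$\|M\|_{S_{1/\vartheta}}=\sup_W\operatorname{tr}(MW^{1-\vartheta})\le\Big(\sum|Z_t|^\beta\Big)^{\vartheta}\Big\|\sum Z_tZ_t'\Big\|_2^{1-\vartheta}.$$
The last norm is at most $h(1+V)$. Apply (K) conditionally with $q=2/\vartheta$, and then Hölder's inequality, to get
$$EV\le C(l^s/h)^{1/2}(1+EV)^{(1-\vartheta)/2}.$$
If $EV\le1$, this gives $EV\le C(l^s/h)^{1/2}$. Otherwise it gives $EV\le Clh^{-1/s}$. □

**A decomposition.** For Lemmas 3–5, suppose that $l$ exists and $h\ge1$. Fix $B$, and drop the index $l$ from $N,L,\mu,m,\Delta$. We have $n/4\le Gh\le n$ and $1/h\le256L/n$. Since $L\ge1$,

$$\max(e^{-2Lx},e^{-Lx^2})\le N^{-1}x^{-2}\qquad(x\ge1).\tag{5}$$

Let $A_j$ consist of the rows of $\Psi_j$ indexed by $B$, stacked above the same rows of $\Psi_{j-k}$. Coefficients with negative index are zero. Put $w_j=(r_j+r_{j-k})/2$ and $Z_{u,j}=A_j\varepsilon_{u+k}/(4w_j)$, with $Z_{u,j}=0$ if $w_j=0$. Then
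$$Y_t=\sum_{j\ge0}w_jZ_{t-j,j},\qquad\sum_jw_j\le1,\qquad\sum_{j\ge u}w_j\le C\theta(u),$$
and the families $(Z_{u,j})_{j\ge0}$ are i.i.d. in $u$.

The matrix $A_j$ has at most $4l$ rows. The $\ell_1$ norm of each row and the norm $\|A_j\|_2$ are at most $2w_j$. Minkowski's inequality and Lemma 1 give
$$E|Z_{u,j}|^\beta\le l^{\beta/2},\qquad\|EZ_{u,j}Z_{u,j}'\|_2\le1.$$
Define
$$\bar Z_{u,j}=Z_{u,j}\mathbf 1(|Z_{u,j}|\le\tau),\qquad\zeta_{u,j}=\tau^{-1}|Z_{u,j}|\mathbf 1(|Z_{u,j}|>\tau),$$
$$U_t=\sum_jw_j\bar Z_{t-j,j},\qquad D_t=\sum_jw_j\zeta_{t-j,j}.$$
Then $|U_t|\le\tau$ and $|Y_t-U_t|\le\tau D_t$. Each $\zeta_{u,j}$ is either zero or greater than one, so

$$E\zeta_{u,j}^q\le l^{\beta/2}\tau^{-\beta}=m/n\qquad(1\le q\le\beta).\tag{6}$$

**Lemma 3** *Let $V_g=\|h^{-1}\sum_{t\in I_g}(U_tU_t'-EU_tU_t')\|_2$ and $x\ge1$. With probability at least $1-N^{-1}x^{-2}$, at most $G/8$ indices $g$ satisfy $V_g>Cx\Delta$.*

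*Proof* Expand $U_tU_t'$ as a double sum over lags $i,j$. For $i\ne j$, colour the time $t$ by the parity of $\lfloor t/|i-j|\rfloor$. For $i=j$, give all times the same colour. Within a colour, the sets $\{t-i,t-j\}$ are disjoint. The vectors $2^{-1/2}(\bar Z_{t-i,i}',\bar Z_{t-j,j}')'$ of one colour are therefore i.i.d., and they satisfy the assumptions of Lemma 2.

Let $V_g^{ijo}$ be the operator norm of
$$h^{-1}\sum_{t\in I_g\text{ of colour }o}\big(\bar Z_{t-i,i}\bar Z_{t-j,j}'-E\bar Z_{t-i,i}\bar Z_{t-j,j}'\big),\qquad o\in\{0,1\}.$$
This matrix is twice an off-diagonal block of the matrix in Lemma 2. Since $1/h\le256L/n\le256m/n$ and $\tau^2m/n=l(m/n)^{1/s}$, we obtain $E\exp(2V_g^{ijo}/\eta)\le2$ for $\eta=C\Delta$.

For fixed $i,j,o$, these variables are independent in $g$. Also $V_g\le\sum_{i,j,o}w_iw_jV_g^{ijo}$, and the weights $w_iw_j/2$ sum over $(i,j,o)$ to at most one. By convexity, $E\exp(\sum_gV_g/\eta)\le2^G$. Hence, by (5),
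$$P\Big(\sum_gV_g>2Gx\eta\Big)\le2^Ge^{-2Gx}\le e^{-Gx}\le N^{-1}x^{-2}.$$
Outside this event, at most $G/8$ of the $V_g$ exceed $16x\eta$. □

The next lemma controls the spread of large innovations over time. It is the only step of the upper bound that needs $m\ge\mu$.

**Lemma 4** *Let $x\ge1$. With probability at least $1-CN^{-1}x^{-2}$, at most $5G/16$ indices $g$ satisfy*
$$\frac1h\sum_{t\in I_g}\min(D_t,1)>Cx\frac mn.$$

*Proof* First let $a<\infty$. Take a set $I$ of at most $n$ times and a set $\mathcal J$ of lags. Put
$$\omega=\sum_{j\in\mathcal J}w_j\le1,\qquad F(I,\mathcal J)=\sum_{t\in I}\sum_{j\in\mathcal J}w_j\zeta_{t-j,j}.$$
Grouping the terms by $u=t-j$ writes $F(I,\mathcal J)$ as a sum of independent nonnegative variables $F_u$. The weights in $F_u$ have a total $\omega_u\le\omega$, and $\sum_u\omega_u\le n\omega$. By (6) and Minkowski's inequality, $\sum_uEF_u^q\le m\omega^q$ for $q=1,2,\beta$. Apply (FN) to the centred finite partial sums and pass to the limit. For a suitable constant $C_0$,

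$$P\big(F(I,\mathcal J)>C_0xm\big)\le C\omega^\beta m^{1-\beta}x^{-\beta}+e^{-mx^2}\le C\{(\omega n^a)^\beta+1\}N^{-1}x^{-2}.\tag{7}$$

The second inequality uses $m^{\beta-1}\ge Nn^{-a\beta}$, $m\ge L$ and (5).

Put $h_*=Gh/32\ge n/128$, and split the lags into three ranges.

*Short lags, $\mathcal J_1=[0,h)$.* By Markov's inequality, the event $F(I_g,\mathcal J_1)>(2e)^{16}xhm/n$ has probability at most $(2e)^{-16}x^{-1}$. These events are independent for indices $g$ of the same parity. If more than $G/8$ of them occur, then $G/16$ of the same parity occur. This has probability at most
$$2^G\big((2e)^{16}x\big)^{-G/16}\le N^{-1}x^{-2}.$$

*Intermediate lags, $\mathcal J_2=[h,h_*)$.* Group the segments into 32 consecutive intervals of length $h_*$. Call such an interval $I$ bad if $F(I,\mathcal J_2)>C_0xm$. Here $\omega\le Ch^{-a}\le C(L/n)^a$, so by (7) an interval is bad with probability at most $CL^{a\beta}N^{-1}x^{-2}$.

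Nonadjacent intervals involve disjoint sets of innovations. The probability that some two nonadjacent intervals are both bad is thus at most
$$CL^{2a\beta}N^{-2}x^{-4}\le CN^{-1}x^{-2}.$$
Otherwise at most two intervals are bad, and they contain at most $G/16$ segments. The other intervals contribute at most $32C_0xm$ in total. At most $G/16$ of their segments can have $F(I_g,\mathcal J_2)>512C_0xm/G$.

*Long lags, $\mathcal J_3=[h_*,\infty)$.* Now $\omega\le Cn^{-a}$. By (7), $\sum_gF(I_g,\mathcal J_3)\le C_0xm$ except with probability $CN^{-1}x^{-2}$. When this holds, at most $G/16$ segments have $F(I_g,\mathcal J_3)>16C_0xm/G$.

The three ranges exclude at most $5G/16$ segments. Since $m/G\le4hm/n$, the lemma follows for $a<\infty$.

Now let $a=\infty$. For $u\le Gh$, put $j_u=\max(0,1-u)$ and
$$F_u^*=\sum_{j=j_u}^{Gh-u}\min(1,w_j\zeta_{u,j}).$$
These variables are independent, and $\sum_{t=1}^{Gh}\min(D_t,1)\le\sum_uF_u^*$. For an integer $y\ge0$, bounding the first $y$ terms by one gives
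$$E(F_u^*-y)_+\le C(m/n)\rho^{j_u+y}.$$
Let $e^\lambda=\rho^{-1/2}$. For $z\ge0$ we have $e^{\lambda z}-1\le\sum_{y\ge0}\lambda e^{\lambda(y+1)}(z-y)_+$, so $Ee^{\lambda F_u^*}\le1+C(m/n)\rho^{j_u}$. Since $\sum_u\rho^{j_u}\le Cn$, it follows that $E\exp(\lambda\sum_uF_u^*)\le e^{Cm}$.

Hence $\sum_uF_u^*\le Cxm$ except with probability $e^{-2xm}\le N^{-1}x^{-2}$. We conclude as for the long lags. □

**Lemma 5** *Let $S=EY_tY_t'$. For $x\ge1$,*
$$P(\|\hat S-S\|_2>Cx\Delta)\le CN^{-1}x^{-2}.$$

*Proof* By (6), both $ED_t$ and $ED_t^2$ are at most $m/n$. Therefore
$$\|S-EU_tU_t'\|_2\le\tau^2E(2D_t+D_t^2)\le3\tau^2m/n.$$
The map $\phi$ is the projection onto a ball, so it is 1-Lipschitz, and $\phi(U_t)=U_t$. This gives
$$\|\phi(Y_t)\phi(Y_t)'-U_tU_t'\|_2\le2\tau^2\min(D_t,1).$$
Consequently,
$$\|\hat S_g-S\|_2\le V_g+\frac{3\tau^2m}{n}+\frac{2\tau^2}{h}\sum_{t\in I_g}\min(D_t,1).$$

Recall that $\tau^2m/n\le\Delta$. By Lemmas 3 and 4, with the stated probability at least $9G/16$ of the $\hat S_g$ lie within $\eta=Cx\Delta$ of $S$. The radius selected in Step 3 is then at most $2\eta$. The selected ball contains one of these matrices, so $\|\hat S-S\|_2\le3\eta$. □

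**Proof of Theorem 1(i)** If no admissible $l$ exists, then $\Delta_1>1$ and $R=1$. If $h=0$, then $L_l\ge n/128$ and $R\ge\Delta_l\ge c$. In both cases the claim follows from $\|\Gamma_k\|_2\le2$.

Otherwise, let $\Gamma_k^*$ be the block tridiagonal part of $\Gamma_k$. The difference $\tilde\Gamma_k-\Gamma_k^*$ is a sum of three matrices, each with at most one nonzero block in every block row and block column. Thus
$$\|\tilde\Gamma_k-\Gamma_k^*\|_2\le48\max_B\|\hat S-S\|_2.$$
There are at most $2p/l=2\delta N_l$ sets $B$, and $\Delta_l\le R$. By Lemma 5, this error exceeds $CxR$ with probability at most $C\delta x^{-2}$.

If $l=p$, then $\Gamma_k^*=\Gamma_k$. If $l<p$, maximality of $l$ gives $R\ge(l+1)^{-\alpha}$. All omitted entries have $|i-j|>l$, so Lemma 1 gives $\|\Gamma_k^*-\Gamma_k\|_2\le Cl^{-\alpha}\le CR$. Replacing $x$ by a constant multiple of $x$ completes the proof. □

**Proof of Theorem 1(ii)** Fix any $l\le p$ and again drop the index $l$. Since $1/s<1$, it suffices to prove the bound with $R$ replaced by each of

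$$\min\{(l^sL/n)^{1/2},l^{-\alpha}\},\qquad\min\{l(L/n)^{1/s},l^{-\alpha}\},\qquad\min\{l(\mu/n)^{1/s},l^{-\alpha}\}.\tag{8}$$

*Step 1: reductions.* We use Le Cam's method. Suppose that the sets of matrices $\Gamma_k$ of two finite subfamilies of $\mathcal P_a$ are at distance at least $2\eta$. Let $P_0$ and $P_1$ be mixtures of the sample laws in the respective subfamilies. An estimator defines a test by asking whether it lies at distance less than $\eta$ from the first set. Hence
$$\sup_{\mathcal P_a}P(\|\check\Gamma-\Gamma_k\|_2\ge\eta)\ge\tfrac12\int\min(dP_0,dP_1).$$
We need the integral, called the affinity, to be at least $2\delta$. Passing to a function of the data cannot decrease it.

We construct processes $W_t=\sum_j\psi_j\varepsilon_{t-j}$ with scalar coefficients, for which (C1) is automatic. We verify (C2)–(C4) up to constant factors. For a small constant $c_0$, the process $X_t=c_0(W_{t+k}+W_t)$ then belongs to $\mathcal P_a$, after shifting the time index of the innovations and dividing the factor $c_0$ between innovations and coefficients.

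The sample is a function of $W_1,\dots,W_{2n}$. Always $\|\Gamma_k\|_2\le4c_0^2\|EW_tW_t'\|_2$. If the $W_t$ are i.i.d., then $\Gamma_k=c_0^2EW_tW_t'$ for $k\ge1$, and $\Gamma_k=4c_0^2EW_tW_t'$ for $k=0$.

Take $K=\lfloor p/l\rfloor$ consecutive blocks of $l$ coordinates and set any remaining coordinates to zero. Note that $N\le2K/\delta$. Let $\mathbf e\in\mathbb R^l$ be the vector of ones. Suppose that $\Sigma$ is diagonal apart from added diagonal blocks $v\mathbf e\mathbf e'/l$ with $|v|\le Cl^{-\alpha}$. Then

$$T(\Sigma,t)\le Cl^{-\alpha}\mathbf 1(t<l)\le Ct^{-\alpha}.\tag{9}$$

Write $\mathcal R(\pi)$ for the symmetric law on $\{-1,0,1\}$ that has mass $1-\pi$ at zero.

*Step 2: the first two quantities in (8).* We use i.i.d. observations with rare spikes, a device familiar from mean estimation (Devroye et al. 2016). Let $z=\min(1,l^sL/n)$. For the first and second quantity respectively, choose
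$$(\pi,\gamma)=\Big(\frac1{8l^s},\ \min(z^{1/2},l^{-\alpha})\Big),\qquad(\pi,\gamma)=\Big(\frac z{8l^s},\ \min(1,l^{-\alpha}z^{-1/s})\Big).$$
Put $\sigma=l\pi^{1/s}\le1$. In both cases $\gamma\le1$ and $n\pi\gamma^2\le L/8$, and $\gamma\sigma$ equals $8^{-1/s}$ times the quantity concerned.

Let $W_t=\varepsilon_t$ have blocks $\pi^{-1/\beta}\xi_{t,b}\mathbf e+g_{t,b}$, where $g_{t,b}$ is centred Gaussian with covariance $I-\sigma\mathbf e\mathbf e'/l$, and all these variables are independent. Under $P_0$, every $\xi_{t,b}$ has law $\mathcal R(\pi)$, so each block has covariance $I$. Under the $b$th alternative, this law is changed to $\mathcal R((1+\gamma)\pi)$ in block $b$ only. That adds $\gamma\sigma\mathbf e\mathbf e'/l$ to the covariance of the block. All coordinate moments of order $\beta$ are bounded by $C$, (9) applies, and the separation is at least $c_0^2\gamma\sigma$.

Let $P_1$ be the uniform mixture of the alternatives. Let $\Lambda$ be its likelihood ratio with respect to $P_0$ when all $\xi_{t,b}$ and $g_{t,b}$ with $1\le t\le2n$ are observed. Independence of the blocks gives
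$$E_0\Lambda^2\le1+\frac1K\Big(1+\frac{\pi\gamma^2}{1-\pi}\Big)^{2n}\le1+\frac{N^{2/7}}K\le1+(2/\delta)^{2/7}.$$
By Jensen's inequality and $\delta\le1/30$, the affinity is at least
$$E_0\frac{\Lambda}{1+\Lambda}=E_1\frac1{1+\Lambda}\ge\frac1{1+E_0\Lambda^2}\ge2\delta.$$

*Step 3: the third quantity in (8).* If $\mu<2000$, this quantity is at most a constant multiple of the second. We may therefore assume that $a<\infty$ and $\mu\ge2000$, which implies $N\ge2000$. Denote the quantity by $\sigma$, and put
$$\bar\mu=\min(\mu,n),\qquad\pi=\frac{\bar\mu}n,\qquad H=\Big(\frac{\sigma}{l\pi}\Big)^{1/2},\qquad\lambda=\frac{n^{-a}}{\bar\mu},\qquad q=\frac{2\delta}{nK}\le\frac4{nN}.$$
Then $\sigma=\min(l\pi^{1/s},l^{-\alpha})$, and hence $H^\beta\pi\le1$.

Under the $b$th alternative, the $W_t$ are i.i.d. They equal $H\xi_t\mathbf e$ on block $b$, with $\xi_t\sim\mathcal R(\pi)$, and vanish elsewhere. The conditions hold by (9), and $\|\Gamma_k\|_2\ge c_0^2\sigma$. Let $Q_b$ be the law of $(W_1,\dots,W_{2n})$, and put $P_1=K^{-1}\sum_bQ_b$.

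The mixture $P_0$ is obtained by drawing the filter at random. Let $\xi_0,\dots,\xi_{4n-1}$ be i.i.d. with law $\mathcal R(\pi)$. By Markov's inequality, the event $\mathcal E=\{\sum_j|\xi_j|\le40\bar\mu\}$ has probability at least $0.9$. Set
$$\psi_j=\lambda\xi_j\mathbf 1(\mathcal E)\quad(0\le j<4n),\qquad\psi_j=0\quad(j\ge4n).$$
Let block $b$ of $\varepsilon_t$ be $(H/\lambda)\chi_{t,b}\mathbf e$, where the $\chi_{t,b}$ are i.i.d. with law $\mathcal R(q)$ and independent of the filter.

We check the conditions for every realization of the filter. For (C3),
$$\sum_{j\ge u}|\psi_j|\le40n^{-a}\mathbf 1(u<4n)\le C\theta(u).$$
For (C4),
$$E|\varepsilon_{t,i}|^\beta\le(H/\lambda)^\beta q\le4\bar\mu^{\beta-1}n^{a\beta}/N\le4.$$
The diagonal blocks of $\Sigma$ are $v\mathbf e\mathbf e'/l$, where
$$v=\frac{\sigma q}{\pi\lambda^2}\le\frac{4\sigma\bar\mu n^{2a}}{N}\le4\sigma,$$
because $N\ge\bar\mu^{\beta-1}n^{a\beta}\ge\bar\mu n^{2a}$. So (9) gives (C2). Finally,
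$$\|EW_tW_t'\|_2\le40\bar\mu\lambda^2v=40\sigma nq\le160\sigma/N\le0.08\sigma.$$
Thus $\|\Gamma_k\|_2\le c_0^2\sigma/3$, and the separation from the alternatives is at least $2c_0^2\sigma/3$.

It remains to bound the affinity. Under $P_0$, the vectors $W_1,\dots,W_{2n}$ involve only the $\chi_{t,b}$ with $2-4n\le t\le2n$. There are fewer than $6nK$ of these variables. For $b\le K$ and $1-2n\le u\le0$, let $\Omega_{b,u}$ be the event that $\chi_{u,b}$ is the only nonzero one. These $2nK$ events are disjoint and independent of the filter, and
$$P(\Omega_{b,u})\ge q(1-6nKq)=q(1-12\delta)\ge0.6q.$$

On $\Omega_{b,u}\cap\mathcal E$, the vectors $W_t$ vanish outside block $b$. On that block they equal
$$H\chi_{u,b}\,\xi_{t-u}\,\mathbf e,\qquad1\le t\le2n,$$
where $1\le t-u<4n$. Conditionally on $\Omega_{b,u}$, the displayed sequence, extended by zeros, has exactly the law $Q_b$. Restricting to $\mathcal E$ gives a measure $Q_{b,u}\le Q_b$ of mass at least $0.9$.

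The measure $0.6q\sum_{b,u}Q_{b,u}$ is therefore bounded above by $P_0$. It is also bounded above by $1.2nKqP_1=2.4\delta P_1\le P_1$. Its mass is at least $0.9\cdot2.4\delta>2\delta$, which proves the required bound on the affinity. □

**Proof of Corollary 1** Integrating Theorem 1(i) and applying Markov's inequality to Theorem 1(ii) shows that the minimax risk is of order $R$.

Up to constants, $R$ is the sum of the maxima over $l$ of the three quantities in (8). For $\omega>0$ and $0<y\le1$,
$$\max_{1\le l\le p}\min(l^\omega y,l^{-\alpha})\le y^{\alpha/(\alpha+\omega)}.$$
This order is attained at $l=\lfloor y^{-1/(\alpha+\omega)}\rfloor$, provided that this integer is at most $p$. For $y>1$ the maximum is one, attained at $l=1$. With $\kappa=s(\beta-1)$ and $\nu=(1+a)\beta-1$, apply this to
$$(\omega,y)=\big(s/2,(\log p/n)^{1/2}\big),\qquad\big(1,(\log p/n)^{1/s}\big),\qquad\big(1-1/\kappa,(p/n^\nu)^{1/\kappa}\big),$$
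omitting the third pair if $a=\infty$.

Always $L_l\le C\log p$. In the first two cases the chosen $l$ is at most $n^{1/s}\le p^{1/s}$, so $L_l\asymp\log p$. If the chosen $l$ in the third case exceeds $p$, then $y^{\alpha/(\alpha+\omega)}\le p^{-\alpha}\le n^{-\alpha}$, which is dominated by the first term of the sum in (4). This proves (4).

The consistency criteria follow from (4) when $p\ge n$. When $p<n$, use that $R$ is nondecreasing in $p$ and that $R(n,n,1/30)\to0$, since $\nu>1$. □

**Proof of Corollary 2** By Theorem 1(i), with probability tending to one we have $\|\Gamma_k^{-1}\|_2\|\tilde\Gamma_k-\Gamma_k\|_2\le1/2$. On this event, the Neumann series shows that $\tilde\Gamma_k$ is invertible and that
$$\|\tilde\Gamma_k^{-1}-\Gamma_k^{-1}\|_2\le2\|\Gamma_k^{-1}\|_2^2\,\|\tilde\Gamma_k-\Gamma_k\|_2=\mathcal O_P(R).\qquad\square$$

## References

Bhattacharjee M, Bose A (2014) Estimation of autocovariance matrices for infinite dimensional vector linear process. J Time Ser Anal 35:262–281

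Bickel PJ, Levina E (2008) Regularized estimation of large covariance matrices. Ann Stat 36:199–227

Cai TT, Zhang C-H, Zhou HH (2010) Optimal rates of convergence for covariance matrix estimation. Ann Stat 38:2118–2144

Chen X, Xu M, Wu WB (2013) Covariance and precision matrix estimation for high-dimensional time series. Ann Stat 41:2994–3021

Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016) Sub-Gaussian mean estimators. Ann Stat 44:2695–2725

Furmańczyk K (2021) Estimation of autocovariance matrices for high dimensional linear processes. Metrika 84:595–613

Hsu D, Sabato S (2016) Loss minimization and parameter estimation with heavy tails. J Mach Learn Res 17(18):1–40

Huang H-H, Ing C-K, Tsay RS (2026) Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313

Ke Y, Minsker S, Ren Z, Sun Q, Zhou W-X (2019) User-friendly covariance estimation for heavy-tailed distributions. Stat Sci 34:454–471

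Ledoux M, Talagrand M (1991) Probability in Banach spaces. Springer, Berlin

Lust-Piquard F (1986) Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. C R Acad Sci Paris 303:289–292

Nagaev SV (1979) Large deviations of sums of independent random variables. Ann Probab 7:745–789

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Rosenblatt M (1961) Independence and dependence. Proc Fourth Berkeley Symp Math Stat Probab 2:431–443

Rudelson M (1999) Random vectors in the isotropic position. J Funct Anal 164:60–72

Shu H, Nan B (2019) Estimation of large covariance and precision matrices from temporally dependent observations. Ann Stat 47:1321–1350

Wang D, Tsay RS (2023) Rate-optimal robust estimation of high-dimensional vector autoregressive models. Ann Stat 51:846–877

Xu H, Guerrier S, Li R, Ke Y (2026) On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418

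Zhang D (2021) Robust estimation of the mean and covariance matrix for high dimensional time series. Stat Sin 31:797–820

Zhang D, Wu WB (2021) Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. Ann Stat 49:233–254
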